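# Constant-Factor Waiting with 1+δ Capacity for Online Preemptive Jobs on One Cloud Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a cloud provider that allocates one reusable resource to preemptive jobs arriving online. Each job declares a demand, a length and a *laxity*, the total time it is willing to wait. Suppose that an offline scheduler could serve all jobs within their laxities on $m$ units, and that no demand exceeds $\bar d\le m$. For every $\delta\in(0,1]$, we give a deterministic online scheduler that uses fewer than $(1+\delta)m+\bar d$ units and makes each job wait at most $O(\delta^{-6}\log(2/\delta))$ times its laxity. The factor is independent of the capacity, the job lengths and the horizon, and no extra speed is used. We also show that a factor of $\Omega(\delta^{-2})$ is unavoidable for large $m$.

We then consider demand that would fit into $1+\beta$ times the capacity. If individual demands are small and the longer waits are accepted, randomized posted prices achieve a competitive ratio arbitrarily close to $1+\beta$ in social welfare. This is optimal for unbounded valuations.

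## 1 Introduction

Many cloud jobs can be paused. A provider can use this elasticity to ride out peaks in demand, rather than buying hardware for them. The tolerance for pauses varies widely, however. One job may run for an hour and accept a day of delay, while another runs for a month and accepts a minute. The provider must choose whom to pause without knowing which jobs will arrive next.

Zhang, Li and Wu [1] studied two features of this setting. The first is a *scarcity level* $\beta$: total demand is at most $1+\beta$ times the supply. For one non-recycled resource, they found the best utilization-based pricing function for each $\beta$. The second is *elasticity*: a job may run in non-consecutive slots of a window $\lambda$ times its length. Their competitive ratio for elastic jobs grows with the range of valuations, and diverges as $\lambda\to1$.

We ask what bounded demand is worth when jobs are elastic. For a non-recycled resource, the case $\beta=0$ is trivial, since the provider can accept everyone. For elastic jobs, it is the central difficulty. An online scheduler may miss deadlines that an offline scheduler could meet [2], unless it has a constant fraction of extra capacity [3]. We show that an arbitrarily small fraction suffices, if users accept waits that are longer by a constant factor. The contributions are as follows.

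First, we design a deterministic scheduler for preemptive jobs on one resource. If the jobs are feasible on $m$ units and have demands at most $\bar d\le m$, it uses fewer than $(1+\delta)m+\bar d$ units. Each job waits at most $O(\delta^{-6}\log(2/\delta))$ times its laxity (Theorem 3.7). The bound involves the laxity alone, however long the job is.

Second, we prove that polynomial dependence on $1/\delta$ is necessary. With unit demands and $k\ge1$ extra units, no online scheduler guarantees a factor below $\frac12\lfloor m/(4k)\rfloor^2$ (Theorem 3.8).

Third, we remove the promise that the declared laxities are feasible. With the same capacity, we obtain an $O(\delta^{-8}\log(2/\delta))$-competitive algorithm for the largest ratio of waiting time to laxity (Theorem 4.1).

Fourth, we return to pricing. With scarcity level $\beta\ge0$, small demands and the longer waits, the optimal competitive ratio for unbounded valuations is $1+\beta$, up to a factor $1+O(\delta)$ (Theorem 4.2).

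Unlike the strategy in [1], our scheduler promises a completion time on arrival and chooses the running times adaptively. Its constants are large. For several resource types, we bound the service a job misses but do not make it up (Theorem 4.3).

Sec. 2 reviews related work. Sec. 3 treats the basic case, in which all demand fits. Sec. 4 gives the extensions, and Sec. 5 concludes.

## 2 Related Work

The closest work concerns online machine minimization, in which demands are one and deadlines are hard. Phillips et al. [3] prove that $5m/4$ machines can be necessary online when $m$ suffice offline. Chen, Megow and Schewior [4] show that $O(m\log m)$ machines suffice, and that $O(m)$ suffice for laminar or agreeable windows. Azar and Cohen [5] improve the general bound. The best published bound that we know is $O(m\log\log m)$, by Im et al. [6]. These results multiply the capacity, and give no guarantee on $(1+\delta)m$ machines.

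We borrow an important idea from [4]: a job's laxity is divided into one budget for each load level. Our scheduler processes jobs in a different order, and has a second stage that recovers missed work. Our analysis compares the load with a time-varying threshold and charges for the threshold's total variation. This handles arbitrarily overlapping windows while losing only a factor $1+\delta$ in capacity.

Another line of work gives the online scheduler faster machines. Lam and To [7] trade speed against the number of machines. Chekuri and Moseley [8] and Anand et al. [9] use extra speed to bound the maximum delay factor and the maximum weighted flow time. Extra speed gives a job slack proportional to its length, and these objectives also permit delays proportional to its length. Our jobs have neither allowance.

For welfare maximization with reusable resources, Sun et al. [10] and Ekbatani et al. [11] obtain ratios logarithmic in the ranges of values and durations. Azar et al. [12] and Chen et al. [13] study commitment when each job has slack proportional to its length. Our pricing result instead uses a bound on total demand, following [1].

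## 3 Scheduling Elastic Jobs: the Basic Case

### 3.1 The Basic Scheduling Problem

There are finitely many jobs. Job $j$ has a release time $r_j$, a length $p_j\ge1$ and a laxity $\ell_j\ge0$, all integer numbers of slots. It also has a positive integer demand $d_j$. These data are revealed at time $r_j$.

A running job holds $d_j$ units of the resource. It can be paused and resumed at any instant, at no cost. If it completes at time $C_j$, its *waiting time* is $C_j-r_j-p_j$. The elasticity of [1] corresponds to $\ell_j=\lceil\lambda p_j\rceil-p_j$, whereas we allow arbitrary laxities.

**Assumption 1.** The scheduler knows integers $m$ and $\bar d$ such that $d_j\le\bar d\le m$ for all $j$.

**Definition 1.** A set of jobs is *$m$-feasible* if there are rates $x_j(t)\in[0,1]$, vanishing outside $[r_j,r_j+p_j+\ell_j)$, such that $\int x_j=p_j$ for all $j$ and $\sum_jd_jx_j(t)\le m$ for all $t$.

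Thus the offline schedule may run jobs at fractional rates. The online schedule will not. In this section, the input is $m$-feasible.

### 3.2 Scheduling Rule Design

Fix $\delta\in(0,1]$, and put
$$N=\lceil12/\delta\rceil,\qquad \eta=1/N,\qquad K=\eta m,\qquad B=230N^2.$$
Divide each slot into $m$ *ticks*. Through Sec. 3.4, all times, lengths and laxities are measured in ticks, and intervals are sets of consecutive ticks in $\mathbb Z$. Define the integers
$$L_c=mB^c,\qquad \sigma_c=18N^2B^c,\qquad \Lambda_c=114N^2L_c,\qquad q_c=108N^3\lceil\ln N\rceil L_c .$$
Jobs of laxity zero form *class* $0$. For $c\ge1$, class $c$ consists of the jobs with $L_{c-1}\le\ell_j<L_c$.

The *nominal interval* of job $j$ is $I_j=[r_j,r_j+p_j)$. The job is *current* during $I_j$, and is then *overdue* until it completes. Let $\nu_c(t)$ be the total demand of the current jobs of classes at most $c$.

For class $c$, divide time into blocks $Q_i=[i\Lambda_c,(i+1)\Lambda_c)$. For $t\in Q_{i+1}$, let $\bar\nu_c(t)$ be the average of $\nu_c$ over the preceding block $Q_i$, and set
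$$\theta_c(t)=\lfloor\bar\nu_c(t)+K\rfloor+\bar d .$$

| Symbol | Meaning at tick $t$ |
|---|---|
| $g_c$ | units granted to current jobs of class $c$ |
| $b_c$ | load level after this grant |
| $\theta_c$ | load up to which overdue jobs of class $c$ may run |
| $a_c$ | load level passed to the next class |
| $y_c$ | actual online load of classes at most $c$ |
| $O_c$ | offline load of classes at most $c$ |

**Algorithm 1 (decision at tick $t$).** Run all current jobs of class $0$, and set $a_0(t)=\nu_0(t)$. Then, for $c=1,2,\dots$ up to the largest class released so far, do the following.

1. List the current jobs of class $c$ in order of release, with fixed tie-breaking. Replace each job $j$ by $d_j$ consecutive *copies*. Let $s_i$ be the release time of the copy in position $i$.
2. Call a tick $t'\in[s_i,t)$ a *witness* for position $i$ if
$$b_c(t')=a_{c-1}(t)+i-1\quad\text{and}\quad\Big[\,g_c(t')\le(1+\eta)(i-1)\ \text{ or }\ g_c(t')\ge Ni\,\Big].$$
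Let $g_c(t)$ be the length of the longest prefix of the list in which every position has at least $\sigma_c$ witnesses.
3. Run each job whose copies all lie in this prefix. Set $b_c(t)=a_{c-1}(t)+g_c(t)$.
4. Scan the overdue jobs of class $c$ in any order. Run each one if doing so keeps the actual load of classes at most $c$ within $\theta_c(t)$. Set $a_c(t)=\max\{b_c(t),\theta_c(t)\}$.

The same formulas define $g_c,b_c,a_c$ for all $c\ge1$ and all $t$. These functions depend only on nominal intervals, demands and classes. By induction on $c$, we have $y_c\le a_c$.

Intuitively, a class may push the load beyond a level only after it has stopped at that level for $\sigma_c$ ticks. This costs each job little. It also leaves evidence that any offline schedule is heavily loaded. Step 4 makes up missed work, at a load slightly above the recent average demand.

### 3.3 Bounding the Capacity

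Fix offline rates as in Definition 1. By averaging, we may take them to be constant on each tick. Let $O_c(t)\le m$ be the resulting load of classes at most $c$.

**Claim 3.1.** For every interval $J$,
$$\sum_{t\in J}\nu_c(t)\le\sum_{t\in J}O_c(t)+mL_c\le m(|J|+L_c).$$

*Proof.* Write $J=[s,e)$. Compare the offline schedule with the nominal one, which runs each job throughout $I_j$. By time $s$, the offline schedule has done no more of job $j$ than the nominal one. By time $e+\ell_j$, it has done at least as much as the nominal one has done by time $e$. So the nominal work in $J$ is at most the offline work in $[s,e+L_c)$. ∎

Put
$$\omega=1+6\eta,\qquad\kappa=5K+\bar d,\qquad H=\lceil\omega m+\kappa\rceil\le3m .$$
A *threshold* is a function $h:\mathbb Z\to\{0,\dots,H\}$ that equals $H$ outside a finite set. Its variation on an interval $J$ is
$$V(h;J)=\sum_{t,\,t+1\in J}|h(t+1)-h(t)|,$$
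and we write $V(h)=V(h;\mathbb Z)$. Define
$$\Psi_c(h)=\sum_t\big(\omega O_c(t)-h(t)+\kappa\big)^+ .$$
We will prove the following statement by induction on $c$:
$$K\,|\{t:a_c(t)\ge h(t)\}|\le\Psi_c(h)+L_{c+1}V(h)\quad\text{for every threshold }h. \tag{$P_c$}$$
The constants $\omega$ and $\kappa$ do not change with $c$. This is why the loss in capacity does not accumulate over the classes.

We need a covering fact of Vitali type, proved in Appendix A.

**Claim 3.2.** Let $\mathcal C$ be a finite multiset of intervals. Let $\mathcal J$ be a finite family of intervals with positive integer sizes $z(J)$, where each $J$ is contained in at least $z(J)$ members of $\mathcal C$. Then there are a pairwise disjoint subfamily $\mathcal J_0\subseteq\mathcal J$ and a submultiset $G\subseteq\mathcal C$ such that:

- $|G|\le3\sum_{J\in\mathcal J_0}z(J)$;
- every tick of every $J\in\mathcal J$ lies in at least $z(J)$ members of $G$.

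**Lemma 3.3.** If $(P_{c-1})$ holds, then every threshold $h$ satisfies
$$K\,|\{b_c\ge h\}|\le\Psi_c(h)+19NL_cV(h). \tag{1}$$

*Proof.* Write $a=a_{c-1}$, and drop the index $c$ from $b,g,\sigma,L$. We will lower $h$ using a set of copies, and apply $(P_{c-1})$ to the result.

*Step 1: an interval for each tick at which $b$ nearly reaches $h$.* Let
$$D=h-a,\qquad X=\{t:1\le D(t)\le(1+\eta)g(t)\}.$$
The set $X$ is finite. For $t\in X$, put
$$u=\min\{g(t),D(t)\},\qquad\xi=\lfloor\eta u\rfloor,\qquad z_t=u-2\xi .$$
Then $u\ge1$, $u\le D(t)\le u+\xi$ and $z_t\ge5u/6$. In particular,
$$D(t)\le z_t+3\xi\le\omega z_t. \tag{2}$$
Let $J_t=[s_{z_t},t]$, using the list at tick $t$. The nominal intervals of the first $z_t$ copies in that list all contain $J_t$.

Let $z^*(t')$ be the largest $z_t$ such that $t'\in J_t$, or zero if there is none. Define the finite set
$$E=\{t':\ b(t')<h(t')\ \text{ and }\ D(t')\le\omega z^*(t')\}.$$

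*Step 2: each interval contains variation or many ticks of $E$.* We show that every $t\in X$ satisfies
$$V(h;J_t)+|E\cap J_t|/\sigma\ \ge\ \xi+1\ >\ \eta z_t. \tag{3}$$
Since $h$ is integral, we may assume that $V(h;J_t)\le\xi$.

Consider the positions $i=z_t,\dots,z_t+\xi$. They are at most $g(t)$, so each has at least $\sigma$ witnesses, all in $J_t$. Witnesses for different positions are distinct, since they have different values of $b$. It therefore suffices to show that every such witness $t'$ belongs to $E$.

We have $b(t')=a(t)+i-1$ and $|h(t')-h(t)|\le\xi$. Together with $u\le D(t)\le u+\xi$ and $i\le u-\xi$, this gives
$$1\le h(t')-b(t')\le z_t+4\xi-(i-1). \tag{4}$$
So $b(t')<h(t')$. To bound $D(t')=h(t')-b(t')+g(t')$, consider the two kinds of witness.

- Suppose that $g(t')\le(1+\eta)(i-1)$. Then
$$D(t')\le z_t+4\xi+\eta(i-1)\le z_t+5\eta u\le\omega z_t\le\omega z^*(t').$$
- Suppose that $g(t')\ge Ni$. We have $4\xi+1\le z_t$: this is clear if $\xi=0$, and otherwise follows from $z_t\ge(N-2)\xi$. Hence (4) gives $h(t')-b(t')\le z_t\le\eta g(t')$. Thus $t'\in X$, and (2) applied to $t'$ gives $D(t')\le\omega z^*(t')$.

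This proves (3).

*Step 3: lowering the threshold.* Apply Claim 3.2 to the intervals $J_t$ with sizes $z_t$, taking $\mathcal C$ to be the nominal intervals of all copies of class $c$. Summing (3) over the disjoint subfamily gives
$$|G|\le3N\big(V(h)+|E|/\sigma\big). \tag{5}$$
Let $C(t)\ge z^*(t)$ be the number of members of $G$ that contain $t$. Define the threshold
$$h'=(h-\lfloor\omega C\rfloor)^+ .$$

If $b(t)\ge h(t)$, then $D(t)\le0$ or $t\in X$. By (2), it follows that $D(t)\le\omega C(t)$. The same inequality holds on $E$, which is disjoint from $\{b\ge h\}$. Since $D$ is integral and $a\ge0$,
$$|\{a\ge h'\}|\ge|\{b\ge h\}|+|E|. \tag{6}$$

The function $C$ has variation at most $2|G|$, and $n\mapsto\lfloor\omega n\rfloor$ is 2-Lipschitz on the integers. Hence
$$V(h')\le V(h)+4|G|. \tag{7}$$

Let $\iota(t)$ be the sum of $1-x_j(t)$ over the copies in $G$ that contain $t$, where $j$ is the job of the copy. Then $O_c\ge O_{c-1}+C-\iota$. The offline schedule does at most $\ell_j$ ticks of job $j$ outside $I_j$, so $\sum_t\iota(t)\le L|G|$. As $h'\ge h-\omega C$, we get
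$$\Psi_{c-1}(h')\le\Psi_c(h)+2L|G|. \tag{8}$$

Now apply $(P_{c-1})$ to $h'$, and use (5)–(8):
$$\begin{aligned}K|\{b\ge h\}|+K|E|&\le\Psi_c(h)+LV(h)+6L|G|\\&\le\Psi_c(h)+19NL\,V(h)+18NL\,|E|/\sigma .\end{aligned}$$
Since $K\sigma=18NL$, the terms in $|E|$ cancel. ∎

**Lemma 3.4.** If (1) holds for every threshold, then $(P_c)$ holds.

*Proof.* Write $L=L_c$, $\Lambda=\Lambda_c$ and $\tau=19NL$. Fix $h$. Mark the block $Q_i$ if $\theta_c(t)\ge h(t)$ for some $t\in Q_{i+1}$. Far from all jobs, $\theta_c<H$, so the number $\mu$ of marked blocks is finite.

Let $U$ be the union of the sets $Q_i\cup Q_{i+1}$ over marked $Q_i$. Let $h'$ equal $H$ on $U$ and $h$ elsewhere. With $\psi=(\omega O_c-h+\kappa)^+$, we have
$$\{a_c\ge h\}\subseteq\{b_c\ge h'\}\cup U,\qquad V(h')\le V(h)+2H\mu,\qquad\Psi_c(h')=\Psi_c(h)-\sum_{t\in U}\psi(t).$$
Apply (1) to $h'$. Since $|U|\le2\Lambda\mu$ and $2H\tau\le K\Lambda$,
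$$K|\{a_c\ge h\}|\le\Psi_c(h)+\tau V(h)+3K\Lambda\mu-\sum_{t\in U}\psi(t). \tag{9}$$

Consider a marked block $Q_i$. Let $\bar\nu$ be the average of $\nu_c$ on it, and let $V_i=V(h;Q_i\cup Q_{i+1})$. Throughout $Q_i$, we have $h\le\bar\nu+K+\bar d+V_i$. By Claim 3.1, the average of $O_c$ on $Q_i$ is at least $\bar\nu-mL/\Lambda\ge\bar\nu-K$. Therefore
$$\sum_{t\in Q_i}\psi(t)\ge\Lambda(\kappa-2K-\bar d-V_i)=3K\Lambda-\Lambda V_i .$$
Sum this over the marked blocks, and use $\sum_iV_i\le2V(h)$. The right side of (9) is then at most $\Psi_c(h)+(\tau+2\Lambda)V(h)$. Finally, $\tau+2\Lambda\le230N^2L=L_{c+1}$. ∎

Statement $(P_0)$ holds because $a_0=O_0$ and $\kappa\ge K$. By the two lemmas, $(P_c)$ holds for all $c$. For the constant threshold $h=H$, its right side is zero. Hence, at every tick,
$$y_c\le a_c\le H-1<(1+11\eta)m+\bar d<(1+\delta)m+\bar d. \tag{10}$$

### 3.4 Bounding the Waiting Time

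**Lemma 3.5.** A job of class $c\ge1$ is paused in at most $q_c$ ticks of its nominal interval.

*Proof.* Suppose that $j$ is paused at $t\in I_j$. Then position $g_c(t)+1$ exists and has fewer than $\sigma_c$ witnesses, and its copy was released no later than $r_j$. So fewer than $\sigma_c$ ticks $t'\in[r_j,t)$ satisfy
$$b_c(t')=b_c(t)\quad\text{and}\quad\Big[\,g_c(t')\le(1+\eta)g_c(t)\ \text{ or }\ g_c(t')\ge N(g_c(t)+1)\,\Big]. \tag{11}$$

Fix a value of $b_c$, and let $Y$ be the set of ticks of $I_j$ with this value at which $j$ is paused. Suppose that $Y$ is nonempty, and let $g$ be the grant at its last tick. By (11), at most $\sigma_c$ ticks of $Y$ have a grant outside $[g+1,N(g+1))$.

Cover this range by $\lceil\log_{1+\eta}N\rceil$ bands of the form $[v,(1+\eta)v)$. For each band, apply (11) at the last tick of $Y$ whose grant lies in the band. This shows that the band accounts for at most $\sigma_c$ ticks. Thus
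$$|Y|\le\sigma_c\big(2+(N+1)\ln N\big)\le2\sigma_cN\ln N .$$
By (10), $b_c$ takes at most $3m$ values. The total is at most $6m\sigma_cN\ln N\le q_c$. ∎

The *debt* of a job is the number of ticks it has missed and not yet made up. Let $Z_c(t)$ be the total debt of classes at most $c$ at the start of tick $t$, weighted by demand.

For use in Sec. 4.1, we allow the scheduler to start with debts. It starts at a tick $t_0$, before which no nominal interval begins. A job with an initial debt may have an empty nominal interval, in which case it is overdue at once. Initial debts are *admissible* if class $0$ has none and, for every $c\ge1$, each job of class $c$ owes at most $q_c$ and $Z_c(t_0)\le mq_c$. Debts do not affect $g_c,b_c,a_c$, so (10) and Lemma 3.5 still hold.

**Lemma 3.6.** With admissible initial debts, $Z_c\le9mq_c$ at all times. Every job of class $c\ge1$ is overdue for at most $14Nq_c$ ticks.

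*Proof.* We use induction on $c$, starting from $Z_0=0$. Write $q=q_c$, and define
$$\bar Z(t)=Z_c(t)-\sum_{t'<t}\big(\nu_c(t')-\bar\nu_c(t')\big).$$
For $t\in Q_{i+1}$, the subtracted sum lies between zero and the nominal work in $Q_i\cup Q_{i+1}$. By Claim 3.1, that work is at most $m(2\Lambda_c+L_c)\le mq$. Hence
$$-mq\le Z_c-mq\le\bar Z\le Z_c. \tag{12}$$

During tick $t$, $\bar Z$ changes by $\bar\nu_c(t)-y_c(t)$, which is at most $2m$ by Claim 3.1. Call $t$ *saturated* if some overdue job of class $c$ is not run. At such a tick,
$$y_c(t)\ge\theta_c(t)-\bar d+1>\bar\nu_c(t)+K,$$
so $\bar Z$ falls by more than $K$.

At an unsaturated tick $s$, we bound $Z_c(s)$ in four parts.

- Lower classes owe at most $9mq_{c-1}\le mq$.
- The initial debts of class $c$ total at most $mq$.
- All overdue jobs of class $c$ run, so their total demand is at most $3m$. By Lemma 3.5, their missed ticks contribute at most $3mq$.
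- A current job of class $c$ has missed at most $\min\{q,s-r_j\}=|I_j\cap[s-q,s)|$ ticks. By Claim 3.1, these contribute at most $m(q+L_c)\le2mq$.

So $\bar Z(s)\le7mq$ at unsaturated ticks, and $\bar Z(t_0)\le mq$. Since $\bar Z$ falls during saturated ticks, it never exceeds $7mq+2m\le8mq$. By (12), $Z_c\le9mq$.

An overdue job needs to run for at most $2q$ ticks. All its other overdue ticks are saturated. Because $\bar Z$ stays in $[-mq,8mq]$, their number $S$ satisfies $KS\le9mq+4mq$. The job is thus overdue for at most $13Nq+2q\le14Nq$ ticks. ∎

Define
$$F_\delta=4\cdot10^5N^6\lceil\ln N\rceil=O\big(\delta^{-6}\log(2/\delta)\big).$$

**Theorem 3.7.** Under Assumption 1, on every $m$-feasible input, Algorithm 1 uses fewer than $(1+\delta)m+\bar d$ units, and each job $j$ waits at most $F_\delta\ell_j$. In particular, for unit demands it uses at most $\lceil(1+\delta)m\rceil$ units.

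*Proof.* The capacity bound is (10). Jobs of class $0$ never wait. For a job of class $c\ge1$, the waiting time is the time spent overdue. Since $L_c\le B\ell_j$, Lemma 3.6 bounds it by $14Nq_c\le F_\delta\ell_j$. ∎

### 3.5 A Quadratic Lower Bound

We return to measuring time in slots. The lower bound combines two effects. An online scheduler can be led to pause a batch of jobs at each of $\Omega(1/\delta)$ successive load levels. It must then recover the missed work using only its spare capacity.

**Theorem 3.8.** Let $k\ge1$. Suppose that a deterministic online scheduler with $m+k$ units keeps every waiting time within $F\ell_j$ on all $m$-feasible inputs with unit demands. Then $F\ge\frac12\lfloor m/(4k)\rfloor^2$.

*Proof.* Let $n=\lfloor m/(4k)\rfloor$, and suppose that $n\ge1$ and $F<n^2/2$. Jobs of laxity zero, which we call *urgent*, must run immediately. By occupying $m-4kn$ units with long urgent jobs, we may assume that $m=4kn$.

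For $y=n,n-1,\dots,1$, define integers
$$\ell^{(y)}=n^2\Big(2+\sum_{i>y}M_i\Big),\qquad M_y=1+\Big\lfloor\frac{4F}{n}\sum_{i\ge y}\ell^{(i)}\Big\rfloor .$$
At time zero, release groups $W_1,\dots,W_n$ of $2k$ jobs each. Jobs in $W_y$ have laxity $\ell^{(y)}$. All have length $(n^2+1)(2+\sum_yM_y)$, so they remain unfinished throughout the following rounds.

A round begins with a *batch* of $2kn$ jobs of length $n^2$ and laxity $1$. It proceeds in phases $y=1,\dots,n$ of $n$ slots each. At the start of phase $y$, release $2ky$ urgent jobs of length $n$.

During phase $y$, the groups, the batch and the urgent jobs number $m+2ky$. So at least $2ky-k$ of them are paused at every instant. At least $k$ of the paused jobs belong to the batch or to $W_y\cup\dots\cup W_n$.

If the jobs of $W_y\cup\dots\cup W_n$ wait at least $kn/2$ in total during the phase, the round has *type $y$*. Its remaining phases are cancelled, and the next round begins $n^2+1$ slots after this one began. Otherwise, the batch waits more than $kn/2$ in total during the phase, and the round continues.

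The input ends in one of two ways.

- *There have been $M_y$ rounds of some type $y$.* Then $W_y\cup\dots\cup W_n$ has waited at least $M_ykn/2>2kF\sum_{i\ge y}\ell^{(i)}$ in total. Some job in these groups exceeds its bound.
- *A round passes all $n$ phases without receiving a type.* Its batch then has more than $kn^2/2$ work left at the end of its nominal interval. At that time, release $m$ urgent jobs of length $n^2$. While they run, only $k$ units remain for the batch. Some batch job therefore waits more than $n^2/2>F$.

It remains to give an offline schedule. In phase $y$, pause $W_1,\dots,W_y$, unless this is the last phase of a round of type $y$. In that case, pause only $W_1,\dots,W_{y-1}$, and pause a different set of $2k$ batch jobs in each of the $n$ slots. During the final $m$ urgent jobs, if there are any, pause all groups. At all other times, run every unfinished job.

The load never exceeds $m$, and each batch job waits at most one slot. Group $W_y$ is paused only in rounds of type greater than $y$, in the round without a type, and during the final urgent jobs. These pauses total at most $\ell^{(y)}$. So the input is $m$-feasible, a contradiction. ∎

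## 4 General Demand, Pricing and Multiple Resource Types

### 4.1 Scheduling without a Feasibility Promise

If the declared laxities cannot all be met, a natural goal is to minimize the factor by which they are stretched. This is the maximum weighted waiting time, with weights $1/\ell_j$. Let $\varphi^*$ be the infimum of the numbers $\varphi\ge0$ for which the input with laxities $\varphi\ell_j$ is $m$-feasible.

**Theorem 4.1.** Under Assumption 1, there is a deterministic online scheduler with the following guarantee. On every input with $\varphi^*<\infty$, it uses fewer than $(1+\delta)m+\bar d$ units, and each job waits at most
$$2BF_\delta\,\varphi^*\ell_j=O\big(\delta^{-8}\log(2/\delta)\big)\,\varphi^*\ell_j .$$

*Proof.* As long as the released jobs are $m$-feasible with zero laxities, run them all immediately. Afterwards, maintain the least number $\varphi=B^e$, $e\in\mathbb Z$, for which the released jobs are $m$-feasible with laxities $\varphi\ell_j$. It exists, because some slot has nominal load above $m$, which makes all sufficiently small $\varphi$ infeasible. It never decreases, and it is at most $B\varphi^*$. If its first value is below one, subdivide the slots once so that all laxities $\varphi\ell_j$ are integral.

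Whenever $\varphi$ takes a new value, restart Algorithm 1 with laxities $\varphi\ell_j$. Cut off the parts of nominal intervals that precede the restart, and carry existing debts over. Until the next restart, the truncated input is $m$-feasible, since an offline schedule cannot be ahead of the nominal one.

At a restart, every job of positive laxity moves up by the same number of classes, at least one. By Lemmas 3.5 and 3.6, a job of new class $c$ owes at most $2q_{c-1}\le q_c$. The new classes up to $c$ owe at most $9mq_{c-1}\le mq_c$ in total. The debts are therefore admissible.

So (10) holds throughout, and job $j$ is overdue for at most $F_\delta\varphi\ell_j$ time while a given $\varphi$ is in use. Summing this geometric series proves the theorem. ∎

### 4.2 Posted Prices under Bounded Demand

Now the provider has exactly $m$ units. User $j$ brings job $j$ and has a private value $v_j\ge\underline p\,d_jp_j$, where the floor price $\underline p\ge0$ is known. Values have no upper bound. Job data are public, and the input is fixed in advance. The provider posts a unit price to each arriving user, and must complete every job it sells.

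**Definition 2.** The demand has *scarcity level* $\beta\ge0$ if the set of all jobs is $(1+\beta)m$-feasible.

Fix $\delta<1/6$. We use a quantitative form of the small-demand assumption of [1].

**Assumption 2.** All windows $[r_j,r_j+p_j+\ell_j)$ lie within $T$ slots, and $m/\bar d\ge3\delta^{-2}\ln(T/\delta)$.

Let $m'=\lfloor(1-2\delta)m\rfloor$. The mechanism selects each user independently with probability $(1-5\delta)/(1+\beta)$. It posts the price $\underline p$ if the user is selected and its job, together with those already sold, is $m'$-feasible. Otherwise, it posts $+\infty$. Sold jobs are passed to Algorithm 1, with $m'$ in place of $m$. The lottery itself is elementary. Theorem 3.7 is what allows the provider to honor its sales.

**Theorem 4.2.** Suppose that the demand has a known scarcity level $\beta$ and that Assumptions 1 and 2 hold.

(i) The mechanism never uses more than $m$ units, and every sold job waits at most $F_\delta\ell_j$. Its expected social welfare is at least $\frac{1-6\delta}{1+\beta}\sum_jv_j$. Its competitive ratio is therefore at most $(1+\beta)/(1-6\delta)$.

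(ii) If $(1+\beta)m$ is an integer and $T\ge2(1+\beta)m$, no randomized online algorithm with $m$ units has a ratio below $1+\beta$. This holds even if it sees the values and may stretch laxities by any finite factor.

*Proof.* (i) Assumption 2 gives $\bar d\le\delta m$ and $\bar d\le m'$. The sold jobs are always $m'$-feasible. So Theorem 3.7 gives the waiting bound, and a load below $(1+\delta)m'+\bar d\le m$.

Fix an offline schedule of all jobs on $(1+\beta)m$ units, with rates constant on each slot. Condition on the selection of user $j$. In any slot, the offline load of the other selected users is a sum of independent variables in $[0,\bar d]$, with mean at most $(1-5\delta)m$. By the Chernoff bound, it exceeds $(1-4\delta)m$ with probability at most
$$\exp\big(-\delta^2m/(3\bar d)\big)\le\delta/T .$$
Also, $(1-4\delta)m+\bar d\le m'$. So, with probability at least $1-\delta$, all selected jobs together are $m'$-feasible, and then $j$ is served. Each user is thus served with probability at least $(1-\delta)(1-5\delta)/(1+\beta)$.

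(ii) Let $n=(1+\beta)m$. User $i\le n$ arrives in slot $i$, with demand $1$, length $n$, laxity $0$ and value $A^i$, where $A$ is large. All sold jobs run in slot $n$, so some user $i$ is served with probability at most $m/n$. End the input after that user. The expected welfare is at most $(m/n)A^i+nA^{i-1}$, whereas the optimum is at least $A^i$. Let $A\to\infty$. ∎

### 4.3 Multiple Types of Resources

Suppose that there are $R$ resource types, and that a running job needs all its resources at once. We view $I_j$ as a lease, and bound the downtime within it.

**Theorem 4.3.** Suppose that, for each resource type taken alone, the jobs that use it are $m$-feasible and satisfy Assumption 1. There is a deterministic online scheduler that uses fewer than $(1+\delta)m+\bar d$ units of each type. It serves each job throughout $I_j$, except for $O(R\delta^{-5}\log(2/\delta))\,\ell_j$ time.

*Proof.* Simulate Algorithm 1 separately for each type. Serve a current job when the simulations of all the types it uses run it. The actual loads are at most the simulated ones. By Lemma 3.5, a job of class $c\ge1$ misses at most $Rq_c$ ticks, and $L_c\le B\ell_j$. Jobs of class $0$ miss none. ∎

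### 4.4 Hard Deadlines

Our subject has been small $\delta$. To relate Theorem 3.7 to the literature in Sec. 2, we note what its case $\delta=1$ gives for hard deadlines. We use the following claim, a form of a laxity-reduction lemma of Chen, Megow and Schewior [14]. A proof is in Appendix B.

**Claim 4.4.** Let $F$ be a positive integer. If jobs with unit demands are $m$-feasible, then they are $Fm$-feasible after all laxities are divided by $F$.

**Corollary 4.5.** Given $m$, a deterministic online scheduler meets all deadlines of any $m$-feasible input with unit demands on $O(m)$ units.

*Proof.* Divide each slot into $F_1$ parts, and divide each laxity by $F_1$. Apply Theorem 3.7 with $\delta=1$ and with $F_1m$ in place of $m$. ∎

## 5 Concluding Remarks

For preemptive jobs with small demands on one resource, an online provider can operate arbitrarily close to the offline capacity. The cost is a factor in waiting time that is polynomial in $1/\delta$, and polynomial dependence is necessary. When users accept this factor, the scarcity level alone determines the optimal welfare ratio for unbounded valuations, up to $1+O(\delta)$.

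Two questions remain open. The first is the correct exponent of $1/\delta$, which lies between 2 and 6. The second is whether missed work can be made up near capacity when jobs need several resource types at once.

## References

1. Z. Zhang, Z. Li and C. Wu. Optimal posted prices for online cloud resource allocation. SIGMETRICS 2017. arXiv:1704.05511.
2. M. Dertouzos and A. Mok. Multiprocessor on-line scheduling of hard-real-time tasks. IEEE Trans. Software Engineering, 1989.
3. C. Phillips, C. Stein, E. Torng and J. Wein. Optimal time-critical scheduling via resource augmentation. STOC 1997.
4. L. Chen, N. Megow and K. Schewior. An O(log m)-competitive algorithm for online machine minimization. SODA 2016.
5. Y. Azar and S. Cohen. An improved algorithm for online machine minimization. Operations Research Letters, 2018.
6. S. Im, B. Moseley, K. Pruhs and C. Stein. An O(log log m)-competitive algorithm for online machine minimization. RTSS 2017. arXiv:1708.09046.
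7. T. W. Lam and K. K. To. Trade-offs between speed and processor in hard-deadline scheduling. SODA 1999.
8. C. Chekuri and B. Moseley. Online scheduling to minimize the maximum delay factor. SODA 2009. arXiv:0807.1891.
9. S. Anand, K. Bringmann, T. Friedrich, N. Garg and A. Kumar. Minimizing maximum (weighted) flow-time on related and unrelated machines. ICALP 2013.
10. B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. Lui, D. Towsley and D. Tsang. The online knapsack problem with departures. POMACS, 2022. arXiv:2209.11934.
11. F. Ekbatani, Y. Feng, I. Kash and R. Niazadeh. Online job assignment. arXiv:2506.06893.
12. Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor and J. Yaniv. Truthful online scheduling with commitments. EC 2015. arXiv:1507.00773.
13. L. Chen, F. Eberle, N. Megow, K. Schewior and C. Stein. A general framework for handling commitment in online throughput maximization. arXiv:1811.08238.
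14. L. Chen, N. Megow and K. Schewior. The power of migration in online machine minimization. SPAA 2016.
15. W. Horn. Some simple scheduling algorithms. Naval Research Logistics Quarterly, 1974.

## Appendix A: Proof of Claim 3.2

Scan $\mathcal J$ in order of nonincreasing size. Put an interval into $\mathcal J_0$ if it is disjoint from those already chosen. For each chosen $J=[s,e]$ of size $z$, add to $G$:

- $z$ members of $\mathcal C$ that contain $J$;
- the $z$ members that start earliest among those containing $s$;
- the $z$ members that end latest among those containing $e$.

A member selected more than once is added only once. The bound on $|G|$ follows.

Let $t\in J'\in\mathcal J$. The interval $J'$ meets some chosen $J=[s,e]$ with $z(J)\ge z(J')$. If $t\in J$, the first group covers $t$ often enough. If $t<s$, then $[t,s]\subseteq J'$, so at least $z(J')$ members of $\mathcal C$ contain $[t,s]$. Hence at least $z(J')$ members of the second group contain $t$. The case $t>e$ is symmetric. ∎

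## Appendix B: Proof of Claim 4.4

Subdivide the slots so that every $\ell_j'=\ell_j/F$ is an integer. We use the standard flow criterion [15, 4]. Jobs with unit demands and windows $\Omega_j=[r_j,r_j+p_j+\ell_j)$ are $m$-feasible if and only if every finite set $S$ of slots satisfies
$$\sum_j\big(|S\cap\Omega_j|-\ell_j\big)^+\le m|S| .$$

Fix $S$, and scan its slots from left to right. Let each claim the first $F-1$ unclaimed slots to its right that lie outside $S$. Let $S'$ consist of $S$ and the claimed slots, so that $|S'|=F|S|$.

Let $\Omega_j'$ be the shortened window, and suppose that $x=|S\cap\Omega_j'|>\ell_j'$. If all slots claimed by these $x$ slots lie in $\Omega_j$, then $|S'\cap\Omega_j|\ge Fx$. Otherwise, $S'$ contains all of $\Omega_j\setminus\Omega_j'$. In both cases, $|S'\cap\Omega_j|\ge x+(F-1)\ell_j'$. Therefore
$$\sum_j\big(|S\cap\Omega_j'|-\ell_j'\big)^+\le\sum_j\big(|S'\cap\Omega_j|-\ell_j\big)^+\le Fm|S| .$$
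By the criterion, the shortened input is $Fm$-feasible. ∎
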